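\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cF}{\mathcal{F}}

\title{The minimax regret of online quadratic optimization\\ with one gradient per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit gradient transport and iterate averaging reach the optimal rate on stochastic quadratics with one gradient per sample and no Hessian. They do so by computing gradients at points that are much worse than the points they report. We determine how much of this cost is unavoidable. Let $\tau$ bound the Cram\'er--Rao constant $\tr(H^{-1}\Sigma)$ and the scale of the initial error. We prove that, in dimension $d$ and over $T\ge d^3$ rounds, the minimax regret is
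\[
\Theta\Big(\tau\big(\log T+\sqrt{d\log T}\big)\Big),
\]
with no dependence on the condition number. Two gradients per sample give $\Theta(\tau\log T)$, while the standard one-gradient guarantee is of order $\tau d\log T$. The upper bound combines a partial form of gradient transport with one rank-one update of the metric each time the sample size doubles. The lower bound holds for every algorithm, even when all samples share the same Hessian and the noise is Gaussian with known covariance.
\end{abstract}

\section{Introduction}

Consider the problem
\[
\theta^*=\arg\min_{\theta\in\R^d}F(\theta),\qquad F(\theta)=\E_{x\sim p}[f(\theta,x)].
\]
At round $t$, a method plays a point $\theta_t$ and receives the gradient $g(\theta_t,x_t)$ of a fresh sample, which is then lost. Writing $e(\theta)=F(\theta)-F(\theta^*)$, its regret is
\[
\Reg_T=\sum_{t=0}^{T-1}e(\theta_t).
\]
This is the relevant cost when a gradient can only be obtained by deploying the parameter, as in control or reinforcement learning.

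Arnold et al.~\cite{igt} asked whether variance reduction is possible in this setting. Their implicit gradient transport (IGT) averages all past gradients and corrects their staleness by computing each new gradient at an extrapolated point. On quadratics with a common Hessian, the reported iterate converges at the optimal rate $O(1/t)$. In their control experiment, however, they noticed that the extrapolated parameters stay noisy, so the cost paid during learning does not improve in the same way. They closed by asking how variance reduction is linked to curvature adaptation.

Regret makes this link quantitative. Let $H$ be the Hessian, $\Sigma$ the noise covariance and $\tau$ a bound on $\tr(H^{-1}\Sigma)$. A method that knows $H$ can play the minimizer of its empirical risk and has regret $O(\tau\log T)$. A method that does not know $H$ can estimate $\Sigma$ by staying still, but it learns about $H$ only by moving, and moving costs regret. The standard guarantees that avoid the condition number are of order $\tau d\log T$. To our knowledge, the position of the minimax regret between these two rates was not known.

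We show that it is $\tau(\log T+\sqrt{d\log T})$ up to universal constants. Hence the unknown curvature dominates the regret until $T$ is exponential in $d$. The result has three ingredients: a) transporting gradients over only a fraction of the IGT distance, which limits the noise in the played points; b) a space dilation that learns $O(\log T)$ directions of the curvature; c) a distribution of Hessians, obtained by pressing a Gaussian matrix against the boundary of the positive definite cone, whose flat directions no algorithm can find cheaply.

\section{Transport and other approaches to an unknown curvature}

\subsection{Transport and regret}

IGT maintains the mean $v_t$ of the observed gradients $g_0,\dots,g_t$, reports $z_{t+1}=z_t-\alpha v_t$, and plays $\theta_t=z_t+t(z_t-z_{t-1})$. Eliminating $z_t$ gives
\[
\theta_{t+1}=\theta_t-\alpha(g_t+v_t),\qquad z_t=\frac1{t+1}\sum_{s=0}^t\theta_s .
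\]
Every played point thus receives fresh noise of constant size, and the regret is linear in $T$. The same is true of constant-stepsize stochastic gradient with averaging \cite{pj,bm,dfb}, although the average has error $O((\tr(H^{-1}\Sigma)+L\|\theta_0-\theta^*\|^2)/t)$ whenever $H\preceq LI$.

A second gradient per sample removes the problem. For quadratic losses,
\[
g(\theta_t,x)=(t+1)g(z_t,x)-t\,g(z_{t-1},x),
\]
so one can run averaged stochastic gradient while playing only the averages. The regret is then $O(\tau\log T)$ in every dimension, where $\tau$ also bounds $L\|\theta_0-\theta^*\|^2$. Recursive estimators such as ROOT-SGD \cite{root} use this kind of access. Later analyses of IGT \cite{cm} concern the search for stationary points rather than regret.

\subsection{Preconditioning and Hessian estimation}

Lai and Robbins \cite{lr} attained the optimal constant in front of $\log T$ in dimension one by estimating the slope. Wei \cite{wei} extended this to any fixed dimension as $T\to\infty$. These results do not say how the cost of estimating $H$ grows with $d$.

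Online gradient descent has a leading term $\tr(\Sigma)\log T/\lambda_{\min}(H)$, and the online Newton step replaces the conditioning by the dimension \cite{hak}. In our setting $\Sigma\preceq\tau H$, so $F$ is $1/\tau$-strongly convex in the geometry of $\Sigma$, where the noise has variance $d$. This gives the leading term $\tau d\log T$.

\subsection{Lower bounds}

Ge et al.~\cite{ge} showed that plain stochastic gradient must play poor points infinitely often, whatever its stepsizes. Their result does not cover momentum or preconditioning. Raginsky and Rakhlin \cite{rr} observed that good queries carry little information, and Shamir \cite{shamir} separated error from regret for quadratics observed through noisy values. Lower bounds for quadratics with exact gradients were obtained from random matrices in \cite{simchowitz,bhsw}. Those arguments count queries. Here the number of queries far exceeds the dimension, and what is limited is their total strength.

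\section{Optimal regret through partial transport and space dilation}

\begin{assumption}\label{ass}
$F$ is a quadratic with Hessian $0\prec H\preceq LI$. Given the past, the noise $\epsilon_t=g(\theta_t,x_t)-\nabla F(\theta_t)$ has mean zero and covariance at most $\Sigma$, where $\Sigma\succ0$. Moreover,
\[
\tr(H^{-1}\Sigma)\le\tau,\qquad L\|\theta^*\|^2\le\tau .
\]
\end{assumption}

This contains the model of \cite{igt}, in which all samples share one Hessian. A \emph{method} chooses $\theta_t$ as any measurable function of the past gradients and of a random seed. It is given $d$, $T$, $L$, $\tau$ and $\Sigma$.

\begin{theorem}\label{thm}
There are universal constants $c,C>0$ such that, for all $d\ge1$ and $T\ge\max\{d^3,2\}$,
\[
c\,\tau\big(\log T+\sqrt{d\log T}\big)\;\le\;\inf_{\rm methods}\ \sup_{\rm problems}\ \E[\Reg_T]\;\le\;C\,\tau\big(\log T+\sqrt{d\log T}\big),
\]
where the supremum is over the problems satisfying Assumption~\ref{ass}.
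\end{theorem}

The two bounds are Propositions~\ref{prop:upper} and~\ref{prop:lower}. Rescaling $\theta$ and $f$ changes $(L,\tau)$ arbitrarily, so we describe the algorithm for $L=\tau=1$. We write $\|u\|_M^2=u^\top Mu$. We have not optimized any constant.

\subsection{Partial gradient transport}

Our building block approximates a proximal step \cite{rock}. Given an anchor $c$, a metric $M\succ0$ and $\lambda>0$, it uses $N$ gradients to minimize
\begin{equation}\label{eq:prox}
F(\theta)+\tfrac\lambda2\|\theta\|^2+\tfrac12\|\theta-c\|_M^2 .
\end{equation}
Let $\tilde g_t=g(\theta_t,x_t)+\lambda\theta_t+M(\theta_t-c)$. Starting from $\theta_0=c$ and $w_0=0$, the procedure $\textsc{Transport}(c,M,\lambda,N,q)$ iterates
\begin{equation}\label{eq:inner}
w_{t+1}=w_t+\tilde g_t,\qquad \theta_{t+1}=\theta_t-M^{-1}(\beta\tilde g_t+\alpha w_{t+1}),\qquad \alpha=\frac{256}{N^2},\quad\beta=\frac{16}{Nq},
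\end{equation}
and returns the step $u=\frac1N\sum_{t<N}\theta_t-c$.

With $z_t=\theta_t+\beta M^{-1}w_t$, the update reads
\[
z_{t+1}=z_t-\alpha M^{-1}w_{t+1},\qquad \theta_t=z_t+\frac N{16q}(z_t-z_{t-1}).
\]
All gradients have equal weight, as in IGT, but the extrapolation is shorter by a factor of order $q$. Recursions with two stepsizes of this kind appear in \cite{fb,qhm,dana}. If $q^2\ge\tr(M^{-1}\Sigma)$, the noise adds $O(1/N)$ to the error of the returned point and only $O(q)$ to the regret (Lemma~\ref{lem:inner}).

\subsection{Combining partial transport and space dilation}

Suppose we take one proximal step each time the sample size doubles, so $m\approx\log T$ steps in all, and suppose $m\le d$. A metric of order $\Sigma\preceq H$ makes every step contract. It has $q\approx\sqrt d$, which leads to a regret of order $m\sqrt d$.

We instead start from the stiffer metric $S=m\Sigma$, for which $q=\sqrt{d/m}$. Some directions may now contract too slowly. After an exact step $u$ with $\lambda=0$, we have $\nabla F(c+u)=-Su$, and so $2e(c+u)=\|Su\|_{H^{-1}}^2$. The update
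\[
S\leftarrow S-\frac{Suu^\top S}{2\,u^\top Su}
\]
therefore decreases $\tr(H^{-1}S)$ by $e(c+u)/\|u\|_S^2$. The algorithm cannot observe this trace, but the trace is positive and starts at no more than $m$. It pays for all the slow steps together.

This update is Shor's space dilation \cite{shor}, and trace and determinant potentials are classical for quasi-Newton methods \cite{bn}. Two additions are needed. After each dilation we add a multiple of $\Sigma$ to keep $\tr(S^{-1}\Sigma)$ fixed, in the spirit of the moving barrier of \cite{bss}. We also choose a step length $r^2$, using trials of geometrically decreasing duration, so that $\|u\|_S/r^2$ is at the noise level. Algorithm~\ref{alg} gives the full method.

\begin{algorithm}[ht]
\caption{Partial transport with space dilation ($L=\tau=1$; stop after $T$ gradients)}\label{alg}
\begin{algorithmic}[1]
\State $m\gets\lceil\log_2T\rceil$, \quad $\chi\gets\max\{d/m,1\}$, \quad $\bar r\gets$ the least power of two with $\bar r^2\ge96m$
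\State $c\gets0$, \quad $S\gets(d/\chi)\Sigma$, \quad $n\gets2^{16}\bar r^2$
\For{level $j=1,\dots,m$}
\State $\lambda\gets2^{15}/n$, \quad $r\gets1$, \quad and write $M_r=S/r^2+\lambda I/32$
\While{$r<\bar r$ \textbf{and} $\sqrt n\,\|\textsc{Transport}(c,M_r,\lambda,n/r,r\sqrt\chi)\|_{M_r}>64r$}\Comment{trials}
\State $r\gets2r$
\EndWhile
\State $u\gets\textsc{Transport}(c,M_r,\lambda,n,r\sqrt\chi)$\Comment{final run}
\State $S'\gets S-Suu^\top S/(2u^\top Su)$ \quad (or $S'\gets S$ if $u=0$)
\State $S\gets S'+\nu\Sigma$, where $\nu\ge0$ is such that $\tr((S'+\nu\Sigma)^{-1}\Sigma)=\chi$
\State $c\gets c+u$, \quad $n\gets2n$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass}, for all $d\ge1$ and $T\ge2$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg_T]\le C\tau\big(\log T+\sqrt{d\log T}\big).
\]
If the noise is i.i.d.\ $\mathcal N(0,\Sigma)$, a variant that is not given $\Sigma$ satisfies the same bound conditionally on an event of probability at least $1-1/T$.
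\end{proposition}

We prove this in Appendix~\ref{app:upper}. Knowing $T$ is not essential, since restarting with horizons $2^{2^i}$ changes only the constant.

\section{A matching lower bound for all methods}

\begin{proposition}\label{prop:lower}
Let $T\ge\max\{d^3,2\}$. For every method there is a problem satisfying Assumption~\ref{ass}, with $f(\theta,x)=\frac12\theta^\top H\theta-b^\top\theta+x^\top\theta$ and $x\sim\mathcal N(0,\Sigma)$, on which
\[
\E[\Reg_T]\ge c\,\tau\big(\log T+\sqrt{d\log T}\big).
\]
\end{proposition}

Taking $T=d^3$ with $d\ge2$ shows that any guarantee $\E[e(\theta_t)]\le C_d\,\tau/(t+1)$ at all played points must have $C_d\ge c'\sqrt{d/\log d}$. Thus no gradient estimator or preconditioner can give the played points the dimension-free rate that averaging gives to the reported ones.

The proof, in Appendix~\ref{app:lower}, takes $k$ proportional to $\log T$, sets $\delta=\sqrt{k/d}$ and $\Sigma=I/d$, and draws $H$ from the density
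\begin{equation}\label{eq:prior}
\pi(H)\propto\exp\Big(-\frac d4\|H-(2-\delta)I\|_F^2\Big)\det(H)^{k/2}\,\mathbf 1\{H\succ0\}
\end{equation}
on symmetric matrices. Under the Gaussian factor alone, the spectrum would extend down to about $-\delta$. Positivity makes eigenvalues accumulate near zero, as in the constrained ensembles of \cite{dm}. The determinant repels them just enough to keep $\tr(H^{-1}\Sigma)$ bounded.

We measure what a method has learned by a fractional count of matrix-vector products. Each unit of this count costs constant regret. Until the count reaches order $\sqrt{dk}$, the unexplored part of $H$ still presses against the constraint and so still has flat directions. While these remain, the uncertainty about $\theta^*$ shrinks by a factor of at most $e^{O(k)}$, whereas low regret requires it to shrink by a power of $T$.

\section{Conclusion and open questions}

With one gradient per sample, variance can be reduced at the reported point without any knowledge of the curvature. Reducing it at the played points costs an additional regret of order $\tau\sqrt{d\log T}$, and partial transport with $O(\log T)$ rank-one corrections attains this cost.

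The lower bound applies to every class of problems that contains ours, but the upper bound uses the linearity of the gradient. We do not know whether it extends to self-concordant objectives. The algorithm also needs $\tau$, and it bounds the sum of the errors rather than each of them. Removing either limitation is open.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Throughout, $L=\tau=1$, and $C$ is a universal constant that may change from line to line. Let $K=H+\lambda I$ and $J=K+M$. Let $\theta^\lambda=K^{-1}H\theta^*$ minimize $F+\frac\lambda2\|\cdot\|^2$, let $\hat\theta$ minimize~\eqref{eq:prox}, and put $\hat u=\hat\theta-c$.

We call coordinates \emph{adapted} if in them $M=I$ and $K$ is diagonal. Then $J$ is diagonal with entries $h>1$, and in each coordinate $\hat\theta-\theta^\lambda=(c-\theta^\lambda)/h$. Consequently
\begin{equation}\label{eq:proxfacts}
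\|\hat u\|_J\le\|c-\theta^\lambda\|_K,\qquad \|M\hat u\|_{K^{-1}}=\|\hat\theta-\theta^\lambda\|_K\le\|c-\theta^\lambda\|_K .
\end{equation}

\subsection{One run of partial transport}

\begin{lemma}\label{lem:inner}
Suppose $q^2\ge\tr(M^{-1}\Sigma)$ and $\max\{\alpha,\beta\}J\preceq M/2$. Conditionally on the past, the output of~\eqref{eq:inner} is $u=(I-\Phi)\hat u+v$, where $\Phi$ is deterministic, is diagonal in adapted coordinates, and has entries in $[-\frac1{11},\frac1{11}]$. Moreover,
\[
\E v=0,\qquad \E\|v\|_J^2\le\frac{14}N,\qquad \sum_{t<N}\E\|\theta_t-\hat\theta\|_J^2\le2N\|\hat u\|_J^2+48q .
\]
\end{lemma}

\begin{proof}
Work in one adapted coordinate and let $\Delta_t=\theta_t-\hat\theta$, so that $\tilde g_t=h\Delta_t+\epsilon_t$. Define
\[
U(\Delta,w)=\Delta^2+\alpha\Delta w+\frac{\alpha(2-\beta h)}{2h}w^2 .
\]
Since $\alpha h,\beta h\le\frac12$, completing the square in each variable gives $U\ge\Delta^2/2$ and $U\ge\alpha w^2/(2h)$. Direct expansion shows that a noiseless step changes $U$ by
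\[
-\beta h\,(2-\beta h-\alpha h/2)\Delta_t^2\le-\beta h\Delta_t^2 .
\]
The noise adds $\epsilon_t(-\alpha-\beta,1)$ to the state, and
\[
U(-\alpha-\beta,1)=\beta^2+\alpha\beta/2+\alpha/h\le\beta^2+2\alpha/h .
\]
Also, the mean $\b\Delta$ of $\Delta_0,\dots,\Delta_{N-1}$ satisfies $Nh\bar\Delta=w_N-\sum_{t<N}\epsilon_t$.

The recursion is linear. The trajectory is therefore the sum of a noiseless one started at $(-\hat u,0)$ and a mean-zero one started at $(0,0)$.

On the first, $U$ is nonincreasing. Thus $\Delta_t^2\le2\hat u^2$ and $\bar\Delta^2\le2\hat u^2/(\alpha N^2h)\le\hat u^2/128$. This defines $\Phi$.

On the second, sum over coordinates and use $\tr(J^{-1}\Sigma)\le1$ to get
\[
\E\sum_{\rm coord.}U(\Delta_N,w_N)+\beta\sum_{t<N}\E\|\Delta_t\|_J^2\le N(\beta^2q^2+2\alpha)=3\alpha N .
\]
Hence $\sum_t\E\|\Delta_t\|_J^2\le48q$ and $\E\|w_N\|_{J^{-1}}^2\le6N$. Since $\E\|\sum_t\epsilon_t\|_{J^{-1}}^2\le N$, the mean $v=\bar\Delta$ of this part has $\E\|v\|_J^2\le2(6N+N)/N^2$.
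\end{proof}

\subsection{The metric}

At level $j$, with metric $S_j$ and final step $u_j$, define
\[
Z_j=\|S_ju_j\|_{H^{-1}}^2\big/\|u_j\|_{S_j}^2,
\]
with $Z_j=0$ if $u_j=0$.

\begin{lemma}\label{lem:metric}
On every trajectory, $\tr(S_j^{-1}\Sigma)=\chi$ and $0\prec S_j\preceq3mH$ for all $j$, and $\sum_{j\le m}Z_j\le6m$.
\end{lemma}

\begin{proof}
We have $S/2\preceq S'\preceq S$. So $\tr((S'+\nu\Sigma)^{-1}\Sigma)$ decreases continuously in $\nu$ from at least $\chi$ to $0$, and $\nu_j$ exists. Let $s=(\chi/d)\sum_j\nu_j$. Then $S_j\preceq(d/\chi)(1+s)\Sigma$ for all $j$.

A dilation lowers $\log\det S$ by at most $\log2$. By concavity, adding $\nu_j\Sigma$ raises it by at least $\nu_j\tr(S_{j+1}^{-1}\Sigma)=\nu_j\chi$. Therefore
\[
ds-m\log2\le\log\det S_{m+1}-\log\det S_1\le d\log(1+s)\le d(s/2+1/5).
\]
This gives $1+s\le1.4(1+m/d)$. Since $d/\chi=\min\{m,d\}$, it follows that $(d/\chi)(1+s)\le3m$. The bound on $S_j$ now follows from $\Sigma\preceq H$. Finally,
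\[
0\le\tr(H^{-1}S_{m+1})=(d/\chi)(1+s)\tr(H^{-1}\Sigma)-\tfrac12\textstyle\sum_jZ_j\le3m-\tfrac12\sum_jZ_j .\qedhere
\]
\end{proof}

\subsection{One level}

Let $X_j=n\|c-\theta^\lambda\|_K^2$, evaluated at the start of level $j$, and let $\E_j$ condition on the past at that time.

\begin{lemma}\label{lem:level}
The conditional expected regret of level $j$ is at most $C\sqrt\chi\,(1+X_j)$, and
\[
\E_j[X_{j+1}]\le\tfrac12X_j+C(1+\E_j[Z_j]).
\]
\end{lemma}

\begin{proof}
We drop the index $j$. We first check that Lemma~\ref{lem:inner} applies to every run. We have $\tr(M_r^{-1}\Sigma)\le r^2\chi=q^2$. Both lengths $N\in\{n/r,n\}$ satisfy $N^2\ge n$ and $Nq\ge n$, so $\max\{\alpha,\beta\}\le256/n$. Also $J\preceq(33+n/2^{10})M_r$ and $n\ge2^{16}$, which gives $\max\{\alpha,\beta\}J\preceq M_r/2$.

Call the trial with parameter $r$ \emph{noisy} if $\sqrt n\|v\|_{M_r}>32r$. By Markov's inequality, its conditional probability of being noisy is at most $14/(1024r)$. So some trial is noisy with probability at most $1/32$.

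\emph{Regret.} If $r^2\ge X$, then~\eqref{eq:proxfacts} gives $\sqrt n\|(I-\Phi)\hat u\|_{M_r}\le2r$. In that case $r$ is doubled only after a noisy trial, which has probability less than $1/4$. The final value of $r$ thus has $\E[r]\le C(1+\sqrt X)$.

Next, $\|\theta^\lambda-\theta^*\|_H^2\le\lambda\|\theta^*\|^2\le\lambda$, so
\[
2e(\theta)\le3\big(\|\theta-\hat\theta\|_J^2+X/n+\lambda\big).
\]
By Lemma~\ref{lem:inner}, a run of length $N$ has expected regret at most
\begin{equation}\label{eq:runcost}
C\big((1+X)N/n+q\big).
\end{equation}
The trial lengths sum to at most $2n$, and their values of $q$ sum to at most $2r\sqrt\chi$ for the final $r$. This proves the first claim.

\emph{Progress.} Condition also on the trials. For the final run, put $M=M_r$, $\bar u=\E u$ and $\hat X=n\|\hat\theta-\theta^\lambda\|_K^2$. We always have $\hat X\le X$. We claim that, if no trial was noisy,
\begin{equation}\label{eq:charge}
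\hat X\le2^{16}\,\E[Z]+X/128 .
\end{equation}
If $r=\bar r$, then $M\preceq K/32$ by Lemma~\ref{lem:metric}, so $\hat X\le X/33^2$.

Otherwise the last trial had the same $\hat u$ as the final run, was accepted, and was not noisy. Therefore $\sqrt n\|\hat u\|_M\le\frac{11}{10}\cdot96r$ and $\sqrt n\|\bar u\|_M\le116r$. It follows that
\[
n\,\E\|u\|_S^2\le r^2n\,\E\|u\|_M^2\le r^2(116^2r^2+14)\le2^{14}r^4 .
\]
The inequalities of Jensen and Cauchy--Schwarz give $\|S\bar u\|_{H^{-1}}^2\le\E[Z]\,\E\|u\|_S^2$. Since $\Phi$ is diagonal in adapted coordinates,~\eqref{eq:proxfacts} yields
\[
\hat X\le2n\|M\bar u\|_{K^{-1}}^2\le\frac{4n}{r^4}\|S\bar u\|_{H^{-1}}^2+\frac{4n\lambda}{32^2}\|\bar u\|^2 .
\]
Together with $n\lambda\|\bar u\|^2\le n\|\bar u\|_J^2\le2X$, this proves~\eqref{eq:charge}. Averaging over the trials gives
\[
\E_j\hat X\le2^{16}\E_jZ+X/128+X/32 .
\]

The next level uses $2n$ and $\lambda/2$, with $K'=H+\lambda I/2\preceq K$. From $K'(\theta^{\lambda/2}-\theta^\lambda)=\frac\lambda2\theta^\lambda$ and $\|\theta^\lambda\|\le1$, we get $\|\theta^{\lambda/2}-\theta^\lambda\|_{K'}^2\le\lambda$. Now write
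\[
c+u-\theta^{\lambda/2}=(\hat\theta-\theta^\lambda)-\Phi\hat u+v+(\theta^\lambda-\theta^{\lambda/2}).
\]
This gives $\E_jX_{j+1}\le8(\E_j\hat X+X/121+14+2^{15})$. The total coefficient of $X$ is $8(\frac1{128}+\frac1{32}+\frac1{121})<\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The $m$ levels use at least $T$ gradients. Since $e\ge0$, it suffices to bound their total regret. Initially $X_1=n\|\theta^\lambda\|_K^2\le n\|\theta^*\|_H^2\le Cm$. Summing the recursion of Lemma~\ref{lem:level} and using Lemma~\ref{lem:metric} gives $\sum_j\E X_j\le Cm$. The expected regret is therefore at most
\[
C\sqrt\chi\,m=C\max\{\sqrt{dm},m\}.
\]

Now let the noise be i.i.d.\ Gaussian with unknown $\Sigma$. Start from $c=0$ and $n=2^{16}$, and perform levels that consist of a single run with $M=\lambda I/32$, $N=n$ and $q=\sqrt n$. Lemma~\ref{lem:inner} applies because $\tr\Sigma\le1$. Since $M\preceq K/32$, the argument above gives $\E_jX_{j+1}\le X_j/2+C$, so $\E X_j\le C$. Continue until $n\ge C_0(d+m)$, for a large universal $C_0$. By~\eqref{eq:runcost}, this costs $O(\sqrt{d+m})$.

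Then play $c$ for $n$ rounds, at expected cost $O(1)$. The sample covariance $\hat\Sigma$ of these gradients is independent of all the other noise. It satisfies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $1-1/T$ \cite[Theorem 4.6.1]{ver}. On this event, Assumption~\ref{ass} holds with $(2\hat\Sigma,4\tau)$, and we run the loop of Algorithm~\ref{alg} with these values from the current $(c,n)$. Its analysis used only $n\ge2^{16}\bar r^2$ and $\E X_1\le Cm$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The notation of this appendix is independent of the previous one. We assume that $k$ exceeds a large universal constant and that $\delta=\sqrt{k/d}\le1/32$. We draw $H$ from~\eqref{eq:prior}, and take $b=e_1/\sqrt d$ and $\Sigma=I/d$.

Every density below has Gaussian tails and vanishes to order $k/2$ at the boundary of the cone. Our integrations by parts therefore have no boundary terms, and the moments we use are finite.

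We use two standard facts about a density $e^{-W}$ on a convex open set, with $\nabla^2W\succ0$. The first is the Brascamp--Lieb inequality \cite{bl},
\[
\Var\phi\le\E\langle\nabla\phi,(\nabla^2W)^{-1}\nabla\phi\rangle .
\]
The second is that, if $\nabla^2W\succeq\rho I$, every $1$-Lipschitz $\phi$ satisfies $\Pr(\phi\ge\E\phi+s)\le e^{-\rho s^2/2}$ \cite{ledoux}.

\subsection{The distribution of Hessians}

For $\zeta\ge0$, let $\mu_\zeta=\frac1d\tr(H+\zeta I)^{-1}$. Thus $\mu_0=\tr(H^{-1}\Sigma)$.

\begin{lemma}\label{lem:prior}
We have $\E\mu_0\le\frac32$, $\Var\mu_0\le4/k^2$ and $\frac1d\E\tr H\le2-\delta+\frac32\delta^2$. The event
\[
\mathcal E=\big\{\mu_0\le2,\ \|H\|\le12,\ \|\theta^*\|^2\le\tfrac16,\ \|H^{-1}\|\le d/1000\big\}
\]
has probability $1-O(1/k)$. On $\mathcal E$, Assumption~\ref{ass} holds with $L=12$ and $\tau=2$.
\end{lemma}

\begin{proof}
In the Frobenius inner product, $W=-\log\pi$ has
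\[
\nabla W=\tfrac d2\big(H-(2-\delta)I\big)-\tfrac k2H^{-1},\qquad \nabla^2W[E,E]=\tfrac d2\|E\|_F^2+\tfrac k2\tr(H^{-1}EH^{-1}E).
\]
The field $R=(H+\zeta I)^{-1}$ has derivative $E\mapsto-RER$. Its divergence on symmetric matrices is $-\frac12((\tr R)^2+\tr R^2)$. The identity $\E\operatorname{div}R=\E\langle R,\nabla W\rangle$ then becomes
\begin{equation}\label{eq:loop}
\frac k{d^2}\E\tr(H^{-1}R)=\E\big[(1-\mu_\zeta)^2+(\delta-\zeta)\mu_\zeta\big]+\frac1{d^2}\E\tr R^2 .
\end{equation}
Keeping only the second term of $\nabla^2W$ in the Brascamp--Lieb inequality gives
\begin{equation}\label{eq:bl}
\Var\mu_\zeta\le\frac2{kd^2}\E\tr(H^2R^4)\le\frac2{kd^2}\E\tr R^2 .
\end{equation}

If $\E\mu_0>1$, choose $\zeta>0$ with $\E\mu_\zeta=1$. Substitute $\tr(H^{-1}R)=d(\mu_0-\mu_\zeta)/\zeta$ and $\tr R^2\le d\mu_\zeta/\zeta$ into~\eqref{eq:loop} and~\eqref{eq:bl}. We obtain
\[
\E\mu_0-1\le\frac{d\,\zeta(\delta-\zeta)}k+\frac2k\le\frac14+\frac2k .
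\]
So $\E\mu_0\le\frac32$ in all cases.

At $\zeta=0$, the same two relations give $(k-1-2/k)\,d^{-2}\E\tr H^{-2}\le1+\frac32\delta$. Hence $\E\tr H^{-2}\le2d^2/k$ and $\Var\mu_0\le4/k^2$. From $\E\nabla W=0$ we get $\frac1d\E\tr H=2-\delta+\delta^2\E\mu_0$.

By rotation invariance, $\E\|\theta^*\|^2=d^{-2}\E\tr H^{-2}\le2/k$. The inequalities of Markov and Chebyshev now handle the conditions on $\mu_0$, $\theta^*$ and $\|H^{-1}\|$.

Rotation invariance also gives $\E H\preceq2I$. So $\Pr(v^\top Hv\ge6)\le e^{-4d}$ for each unit vector $v$. Take a $\frac14$-net of the sphere with at most $9^d$ points. Then $\|H\|$ is at most twice the maximum of $v^\top Hv$ over the net, so $\Pr(\|H\|>12)\le e^{-d}$.
\end{proof}

\subsection{The posterior}

Let $\cF_t$ be generated by the seed and the gradients of rounds $0,\dots,t-1$, so that $\theta_t$ is $\cF_t$-measurable. Define
\[
\Lambda_t=\sum_{s<t}\theta_s\theta_s^\top,\qquad P_t=(I+\Lambda_t)^{-1},\qquad A_t=P_t^{-1/2}HP_t^{-1/2},\qquad G_t=A_t^{-1}.
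\]
For an $\cF_t$-measurable unit vector $p$, decompose $\R^d=\R p\oplus p^\perp$ and write
\[
A_t=\begin{pmatrix}a&\xi^\top\\ \xi&B\end{pmatrix}.
\]
Let $G_{pp}$ and $G_\perp$ be the corresponding diagonal blocks of $G_t$. The next lemma contains a Cram\'er--Rao inequality and a Hardy inequality for the column $\xi$.

\begin{lemma}\label{lem:column}
Let $\E'$ condition on $\cF_t$ and $B$. Let the matrices $Q$ and $D$ be determined by $\cF_t$ and $B$, and put
\[
\mathcal I(D)=d\|D\|_F^2+2k\,\E'\big[G_{pp}\tr(D^\top G_\perp D)\big].
\]
\begin{enumerate}
\item[(i)] $\E'\|Q\xi\|^2\ge2\tr(QD)-\mathcal I(D)$.
\item[(ii)] Let $y=Q\xi+y_0$, where $y_0$ is determined by $\cF_t$, $B$ and $a$. If $\tr(QD)>2\|QD\|$, then
\[
\E'\|y\|^{-2}\le\frac{\mathcal I(D)}{(\tr(QD)-2\|QD\|)^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The posterior of $H$ is proportional to $\pi(H)\exp(-\frac d2\sum_{s<t}\|g_s-H\theta_s+b\|^2)$, where $g_s$ are the observed gradients. The quadratic part of its negative logarithm has Hessian
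\[
\tfrac d2\|E\|_F^2+d\tr(E\Lambda_tE)\le\tfrac d2\tr(EP_t^{-1}EP_t^{-1}).
\]
Also $\det H$ is a constant multiple of $\det A_t$. So the posterior density $e^{-W}$ of $A_t$ satisfies
\[
\nabla^2W[E,E]\le\tfrac d2\|E\|_F^2+\tfrac k2\tr(G_tEG_tE).
\]
Take $E=pv^\top+vp^\top$ with $v\perp p$. The right side is $d\|v\|^2+k(G_{pp}\,v^\top G_tv+(p^\top G_tv)^2)$. By Cauchy--Schwarz, $\nabla_\xi^2W\preceq dI+2kG_{pp}G_\perp$.

The score $\sigma=\nabla_\xi W$ satisfies $\E'\sigma\sigma^\top=\E'\nabla_\xi^2W$. Hence $\E'\|D^\top\sigma\|^2\le\mathcal I(D)$.

For (i), expand $\E'\|Q\xi-D^\top\sigma\|^2\ge0$ and use $\E'[\sigma^\top DQ\xi]=\tr(QD)$.

For (ii), fix $\eta>0$. The field $Dy/(\|y\|^2+\eta)$ has $\xi$-divergence at least $(\tr(QD)-2\|QD\|)/(\|y\|^2+\eta)$. Integration by parts and Cauchy--Schwarz give
\[
(\tr(QD)-2\|QD\|)\;\E'\frac1{\|y\|^2+\eta}\le\mathcal I(D)^{1/2}\Big(\E'\frac1{\|y\|^2+\eta}\Big)^{1/2}.
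\]
Rearrange and let $\eta\to0$.
\end{proof}

We now define the fractional count. Let
\[
\ell_t=\theta_t^\top P_t\theta_t,\qquad \omega_t=\frac{\ell_t}{1+\ell_t},\qquad p_t=P_t^{1/2}\theta_t/\sqrt{\ell_t}.
\]
Rounds with $\theta_t=0$ have $\omega_t=0$ and are omitted from sums weighted by $\omega_t$. We have
\begin{equation}\label{eq:update}
P_{t+1}=P_t^{1/2}(I-\omega_tp_tp_t^\top)P_t^{1/2}.
\end{equation}
Thus $\tr P_t\ge d-\sum_{s<t}\omega_s$ and $\tr G_{t+1}=\tr G_t-\omega_t\,p_t^\top G_tp_t$. The eigenvalues of $G_t$ are those of $H^{-1/2}P_tH^{-1/2}$, so they are nonincreasing in $t$.

Put $\gamma_t=\frac k{d^2}(p_t^\top G_tp_t)\tr G_t$. Telescoping and Lemma~\ref{lem:prior} give
\begin{equation}\label{eq:gamma}
\E\sum_t\omega_t\gamma_t\le k\,\E\mu_0^2\le3k .
\end{equation}
Finally, let $\Omega=\delta d/48=\sqrt{dk}/48$. Let $t^*$ be the first $t\le T$ with $\sum_{s<t}\omega_s\ge\Omega$, or $T$ if there is none. This is a stopping time, and $\sum_{s<t^*}\omega_s\le\Omega+1\le2\Omega$.

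\subsection{Learning costs regret}

\begin{lemma}\label{lem:cost}
There is a universal $c_0>0$ such that, outside an event of probability $10^{-3}$, if $\mathcal E$ holds and $\sum_{t<t^*}\omega_t\ge\Omega$, then $\Reg_T\ge c_0\Omega$.
\end{lemma}

\begin{proof}
Let $t<t^*$ and $p=p_t$. Then
\[
\nabla F(\theta_t)/\sqrt{\ell_t}=P_t^{1/2}(ap+\xi)-b/\sqrt{\ell_t}.
\]
Apply Lemma~\ref{lem:column}(ii), with $Q$ the restriction of $P_t^{1/2}$ to $p^\perp$ and $D=Q^\top$. Since $\|Q\|\le1$ and $\tr(QD)-2\|QD\|\ge d-\Omega-3\ge d/2$, we get
\[
\E\big[\ell_t/\|\nabla F(\theta_t)\|^2\,\big|\,\cF_t\big]\le4+8\,\E[\gamma_t\mid\cF_t].
\]
Now use $\omega_t\le\ell_t$, \eqref{eq:gamma} and $k\le\frac32\Omega$:
\[
\E\sum_{t<t^*}\frac{\omega_t^2}{\|\nabla F(\theta_t)\|^2}\le8\Omega+24k\le44\,\Omega .
\]
Outside an event of probability $10^{-3}$, this sum is at most $44000\,\Omega$. If also $\sum_{t<t^*}\omega_t\ge\Omega$, Cauchy--Schwarz gives $\sum_t\|\nabla F(\theta_t)\|^2\ge\Omega/44000$. On $\mathcal E$ we have $\|\nabla F\|^2\le24e$, which proves the claim.
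\end{proof}

\subsection{Flat directions survive}

From now on $\zeta=\delta/2$. We measure the flat part of $A_t$ by
\[
\Psi_t=\frac\zeta d\tr\big(A_t^{-1}(A_t+\zeta I)^{-1}\big).
\]
It is nonincreasing in $t$ and at most $\mu_0$.

\begin{lemma}\label{lem:wall}
$\Pr(\Psi_{t^*}\ge1/64)\ge1/128$.
\end{lemma}

\begin{proof}
We work on each event $\{t^*=t\}\in\cF_t$ and drop the time index. Let $R=(A+\zeta I)^{-1}$ and $\rho=\frac1d\tr R$. For an $\cF_t$-measurable unit vector $p$, block inversion gives
\[
a+\zeta=1/R_{pp}+\xi^\top(B+\zeta I)^{-1}\xi .
\]
It also shows that $R-0\oplus(B+\zeta I)^{-1}$ has rank one and lies between $0$ and $R$. Therefore
\[
\tr(B+\zeta I)^{-1}\ge d\rho-1/\zeta,\qquad \tr\big(G_\perp(B+\zeta I)^{-1}\big)\le\tr(GR)=d\Psi/\zeta .
\]
Apply Lemma~\ref{lem:column}(i) with $Q=(B+\zeta I)^{-1/2}$ and $D=Q/d$. Since $k=d\delta^2$,
\[
\E[a+\zeta\mid\cF_t]\ge\E\big[1/R_{pp}+\rho-2\delta/k-4\delta\,G_{pp}\Psi\,\big|\,\cF_t\big].
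\]

Let $p$ range over an orthonormal eigenbasis of $P$, with eigenvalues $w_p\in(0,1]$. Their mean satisfies $\bar w\ge1-2\Omega/d=1-\delta/24$. Multiply the last inequality by $w_p/d$ and sum over $p$. We have $\sum_pw_p\,p^\top Ap=\tr H$ and $\frac1d\sum_pw_pG_{pp}\le\mu_0$. By Cauchy--Schwarz and the arithmetic-geometric mean inequality,
\[
\frac1d\sum_pw_p\Big(\frac1{R_{pp}}+\rho\Big)\ge\frac{\bar w^2}\rho+\bar w\rho\ge2\bar w^{3/2}\ge2-\frac\delta8 .
\]
Taking expectations and using Lemma~\ref{lem:prior}, we obtain
\[
2-\delta+\tfrac32\delta^2+\tfrac\delta2\ \ge\ 2-\tfrac\delta8-\tfrac{2\delta}k-4\delta\,\E[\mu_0\Psi_{t^*}].
\]
Hence $\E[\mu_0\Psi_{t^*}]\ge1/16$.

On $\{\mu_0>2\}$ we have $\mu_0\le4(\mu_0-\E\mu_0)$, so $\E[\mu_0^2\mathbf 1\{\mu_0>2\}]\le64/k^2$. Since $\Psi_{t^*}\le\mu_0$,
\[
\frac1{16}\le\frac{3/2}{64}+4\Pr\Big(\Psi_{t^*}\ge\frac1{64}\Big)+\frac{64}{k^2}.
\]
This proves the claim for large $k$.
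\end{proof}

\subsection{Flat directions slow down every method}

Our measure of uncertainty is $V_t=\theta^{*\top}P_t\theta^*$, which is nonincreasing in $t$.

\begin{lemma}\label{lem:slow}
There is a universal $C_1$ such that, outside an event of probability $10^{-3}$, if $\mathcal E$ holds and $\Psi_{t^*}\ge1/64$, then $\log(V_0/V_{t^*})\le C_1k$.
\end{lemma}

\begin{proof}
Let $t<t^*$ and $p=p_t$, and write $P_t^{1/2}\theta^*=(z_p,z_\perp)$. This vector solves $A_tz=\tilde b$, where $\tilde b=P_t^{-1/2}b$. The lower block of this equation gives
\[
z_\perp=B^{-1}\tilde b_\perp-z_pB^{-1}\xi .
\]
Let $\Pi$ be the orthogonal projection in $p^\perp$ with kernel spanned by $B^{-1}\tilde b_\perp$, and let $y_t=\Pi B^{-1}\xi$. Then $\|z_\perp\|\ge|z_p|\,\|y_t\|$. By~\eqref{eq:update}, $V_{t+1}=V_t-\omega_tz_p^2\ge\|z_\perp\|^2$. Therefore
\begin{equation}\label{eq:logV}
\log(V_t/V_{t+1})\le\omega_t/\|y_t\|^2 .
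\end{equation}

Put $Y=B^{-1}(B+\zeta I)^{-1}$ and consider the event
\[
\mathcal A_t=\Big\{\tr Y\ge\frac d{100\zeta},\ \ \|Y\|\le\frac d{1000\zeta}\Big\},
\]
which is determined by $B$. Apply Lemma~\ref{lem:column}(ii) with $Q=\Pi B^{-1}$ and $D=(B+\zeta I)^{-1}$. On $\mathcal A_t$,
\[
\tr(QD)-2\|QD\|\ge\tr Y-3\|Y\|\ge\tfrac12\tr Y,\qquad \mathcal I(D)\le d\tr Y+\frac{2d^2}{\zeta^2}\E'\gamma_t .
\]
It follows that
\[
\E\big[\mathbf 1_{\mathcal A_t}\|y_t\|^{-2}\,\big|\,\cF_t\big]\le400\zeta+8\cdot10^4\,\E[\gamma_t\mid\cF_t].
\]
Since $\zeta\Omega=k/96$, inequality~\eqref{eq:gamma} gives
\[
\E\sum_{t<t^*}\omega_t\mathbf 1_{\mathcal A_t}\|y_t\|^{-2}\le3\cdot10^5k .
\]

Now suppose that $\mathcal E$ holds and $\Psi_{t^*}\ge1/64$. For every $t<t^*$, the eigenvalues of $B$ interlace those of $A_t$, and $\|G_t\|\le\|H^{-1}\|\le d/1000$. Thus
\[
\|Y\|\le\frac{\|G_t\|}\zeta\le\frac d{1000\zeta},\qquad \tr Y\ge\frac{d\Psi_t-\|G_t\|}\zeta\ge\frac d{100\zeta}.
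\]
So all the events $\mathcal A_t$ hold. Summing~\eqref{eq:logV} and applying Markov's inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We begin with the classical term $\log T$. Take $L=\tau=1$, $H=I$, $\Sigma=\operatorname{diag}(\frac12,\frac1{2d},\dots,\frac1{2d})$ and $\theta^*=se_1$, where $s$ has density $\cos^2(\pi s/2)$ on $[-1,1]$. Each gradient is equivalent to one observation from $\mathcal N(s,\frac12)$. The van Trees inequality \cite{gl} bounds the Bayes squared error below by the inverse of the sum of the Fisher informations of the data and of the prior. Hence
\[
\E[e(\theta_t)]\ge\frac1{2(2t+\pi^2)},
\]
and the expected regret is at least $c\log T$.

Now set $k=\log T/(7C_1)$. If $k>d/1024$, or if $T$ is below a universal constant, then $\sqrt{d\log T}=O(\log T)$ and we are done. Otherwise the lemmas of this appendix apply. With probability at least
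\[
\tfrac1{128}-2\cdot10^{-3}-O(1/k)\ge\tfrac1{200},
\]
the event $\mathcal E$ holds, $\Psi_{t^*}\ge1/64$, and neither exceptional event of Lemmas~\ref{lem:cost} and~\ref{lem:slow} occurs. We claim that then $\Reg_T\ge\min\{c_0,1\}\,\Omega$.

If $\sum_{t<t^*}\omega_t\ge\Omega$, this is Lemma~\ref{lem:cost}. Otherwise $t^*=T$ and $\sum_{t<T}\omega_t<\Omega$. Suppose that also $\Reg_T<\Omega$. Then some round $t$ has
\[
\omega_t+e(\theta_t)\le2\Omega/T\le\tfrac12 .
\]
For this round $\ell_t\le2\omega_t$, and so
\[
V_T\le V_t\le2\ell_t+2\|\theta_t-\theta^*\|^2\le4\omega_t+4\|H^{-1}\|\,e(\theta_t)\le2d\,\Omega/T .
\]
On the other hand, $V_0=\|\theta^*\|^2\ge\|b\|^2/\|H\|^2\ge1/(144d)$. Using $d\le T^{1/3}$,
\[
\frac{V_0}{V_T}\ge\frac T{6\,d^{5/2}\sqrt k}\ge\frac{T^{1/6}}{6\sqrt k}.
\]
For $T$ above a universal constant, this exceeds $T^{1/7}=e^{C_1k}$, which contradicts Lemma~\ref{lem:slow}. The claim follows.

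Thus $\E[\mathbf 1_{\mathcal E}\Reg_T]\ge c\sqrt{d\log T}$. Since $\mathcal E$ depends only on $H$, some fixed $H$ in $\mathcal E$ has at least this expected regret. Rescaling to general $(L,\tau)$ and taking the larger of the two lower bounds completes the proof.
\end{proof}

\end{document}
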